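# The Limit of Dynamic Routing between Capsules Is EXP-Hard to Predict

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capsule networks assign parts to wholes by dynamic routing. This algorithm is known to be a nonlinear gradient method for a concave objective, and in experiments its couplings polarize. We ask how long polarization can take and whether its outcome can be predicted. We prove that predicting the limiting class is EXP-hard, so no polynomial-time algorithm can do it. This conclusion needs no complexity assumption. We also prove that, with $M$ input capsules, the class can change after a number of iterations that is a tower of twos of height $2^{\Omega(M)}$. Both theorems concern the original algorithm with zero initial logits, two output capsules and rational votes of norm at most one. They hold on inputs for which routing converges to a fully polarized strict local minimizer. The same lower bounds follow for multiplicative weights in identical-interest games.

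## I. Introduction

A capsule is a vector whose direction describes the pose of an object and whose length describes how likely the object is to be present [1], [2]. Each lower capsule, or child, sends a vote to each higher capsule, or parent. Dynamic routing [1] repeatedly strengthens the links whose votes agree with the parent's output. The longest output gives the class.

Routing is normally stopped after about three iterations. Paik, Kwak and Kim [3] observed that further iterations drive the couplings toward zero and one. Ye, Li and Shen [4] identified a concave objective that decreases at every iteration, and called for further analysis of the algorithm's performance and of polarization. General iterate convergence theorems for nonconvex methods of this type have since been proved [5]. These results do not say which limit is selected or when it is approached.

For other descent methods, the corresponding prediction problems are hard for polynomial space. Examples are local search [6], the $k$-means method [7] and online gradient descent [8]. Symmetric Hopfield networks also simulate polynomial space [9]. Replicator dynamics is Turing complete in general games [10], where no potential function is assumed. The closest lower bounds with a potential are those of Anagnostides, Panageas, Patris and Sandholm [11]. They show that reaching an approximate equilibrium can take exponential time for multiplicative weights and doubly exponential time for fictitious play. Such bounds leave open whether another algorithm could compute the limit quickly.

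In this paper we prove three results.

1. Predicting the limit of dynamic routing is hard for deterministic exponential time, EXP (Theorem 3.1).
2. The number of iterations needed for the class to settle has no elementary bound in the input length (Theorem 3.2).
3. Both statements hold for multiplicative weights in potential games, started from uniform strategies (Corollary 3.2).

To our knowledge, EXP-hardness was not known for either algorithm. Unlike PSPACE-hardness, it rules out polynomial time unconditionally.

The reason for these results is that the logits are an unbounded memory. We store an exponentially long tape in the digits of differences between logits. When two logits cross zero at different times, the delay applies a piecewise linear map to the stored numbers. Exact ties in agreement make each crossing wait exponentially longer than the entire preceding history.

Several ingredients are borrowed. Our clock is a convex version of the recursive gadgets for exponentially long local search [12], [13]. Driving a computation by a clock inside a system with a Lyapunov function appears in [9], and the inertia of accumulated scores is used in [11]. The tape encoding follows [14], [15], and the history register and uncomputation are Bennett's [16].

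Section II builds a nonlinear gradient system that simulates a Turing machine. Section III embeds it in dynamic routing and proves the main theorems. Section IV discusses their scope, and Section V concludes.

## II. Nonlinear Gradient Networks and the Simulation

Constants in $O(\cdot)$ are absolute. A positive rational $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, obtained from the binary expansion of $ab$. Hence a nonnegative rational combination of squares of rational linear forms can be rewritten in polynomial time as a plain sum of such squares.

### A. Fundamental Properties of Clocks

We call a variable in $[-1,1]$ a *spin*. Its *field* under a quadratic form is half the corresponding partial derivative.

**Definition 2.1.** A *clock* is a sum of squares of linear forms $q(z,x)$, where $z$ is a scalar, together with a path of sign vectors
$$-\mathbf 1=x^0,x^1,\dots,x^K=\mathbf 1$$
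that flips one spin at each step. Put $x^{K+1}=x^K$ and $h_i^k=\frac12\partial_{x_i}q(1,x^{k-1})$. We require:

- **(C1)** $x_i^kh_i^k\ge1$ for all $i$ and $1\le k\le K+1$.
- **(C2)** $|h_i^k|$ has the same value at all steps $k$ that flip $i$.
- **(C3)** The spins $x_{\rm first}$ and $x_{\rm last}$ flipped at steps $1$ and $K$ flip only once, and $h_{\rm last}^K\ge3$.

Since $q$ is even, the negated path has the same properties, with signs reversed, for $z=-1$. Consecutive steps flip different spins. Indeed, if step $k$ flips $i$, convexity gives $x_i^kh_i^{k+1}\ge x_i^kh_i^k\ge1$.

**Lemma 2.1.** For $\ell,n\ge1$, one can construct in time polynomial in $\ell+n$ a clock and its values in (C2). It has $\ell+7n$ spins, integer coefficients of size $2^{O(\ell+n)}$, and $3^n\le K\le(\ell+4)3^n$. It contains $\ell$ *base spins*, different from the first and last spins, that flip in $3^n$ successive passes. Every pass flips them in the same order, upward in odd passes and downward in even passes.

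**Proof.** A *chain* of length $L$ and strength $E$ is the form
$$\sum_{i=1}^L\big[W_i(2p_{i-1}+p_i)^2+d_ip_i^2\big],\qquad p_0=z,\quad W_i=16^{L-i}E.$$
With $W_{L+1}=0$, the field of $p_i$ is
$$W_i(2p_{i-1}+p_i)+2W_{i+1}(2p_i+p_{i+1})+d_ip_i.$$
Consider states with $p_0=1$ in which all positive spins precede all negative ones. Call the first negative spin the *front*. If $p_i$ is the front, its field is $W_i-6W_{i+1}-d_i$. Since $W_i-6W_{i+1}\ge E$, we can give this field any value in $[0,E]$ by choosing $d_i\ge0$. Every other spin agrees with its predecessor, so its field has its own sign and magnitude at least $3E$.

Start with a chain of length $\ell$ and strength $3$, with all front fields equal to $3$. This is a clock, and its spins are the base spins. Apply the following operation $n$ times.

Given a clock $q$, let the integer $B\ge2$ bound $|\frac12\partial_zq|$ on the cube. Take a new chain of length $7$ and strength $E=B+3$. Give its odd spins front field $E$ and its even spins front field $1$. Add to this chain
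$$q(p_1-p_3+p_5,\,x)+(x_{\rm last}+p_2-p_4+p_6)^2. \tag{1}$$
The new path is
$$p_1,\ \text{old path},\ p_2,\ p_3,\ \text{negated old path},\ p_4,\ p_5,\ \text{old path},\ p_6,\ p_7.$$

The first argument of $q$ changes sign just before each traversal, so $q$ gives the old spins their required fields throughout. The last square in (1) adds either $0$ or $2x_{\rm last}$ to the field of the old last spin. At each flip of that spin, it reduces the magnitude of the field by exactly $2$. Thus the old spins satisfy (C1) and (C2).

The terms (1) change the field of a new spin by at most $B$. This proves (C1) for all new spins except an even front. Such a front waits for a traversal whose endpoint is $\sigma\mathbf 1$, where $\sigma=\pm1$. Its field is $1+\sigma(x_{\rm last}-\sigma)=\sigma x_{\rm last}$. This equals $-1$ until the traversal ends and $1$ afterwards, as required.

Each new spin flips once, and $p_7$ flips with field $E\ge3$. This gives (C2) and (C3). Finally, $z$ occurs only in the first square of the outermost chain, so we can take $B=6W_1$ for that chain. The weights therefore grow by a bounded factor at each operation, while $K$ becomes $3K+7$. ∎

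### B. Fundamental Properties of Gates

Let $e_0,\dots,e_{D-1}$ be the standard basis of $\mathbb R^D$.

**Definition 2.2.** A *gate* is a triple $(g,\rho,\beta)$ with an associated map of $\mathbb R^D$, of one of two types.

- A *linear gate* has $g=e_i$ or $g=e_i\pm e_j$ with $i\ne j$, $\rho=1$, and $\beta=2\|g\|^2(\lambda+1)/(\lambda-1)$ for a rational $\lambda\in[5/4,3/2]$. Its map multiplies the component along $g$ by $\lambda$.
- A *kink gate* is $(e_i,2,10)$. Its map multiplies coordinate $i$ by $4/3$ if it is positive and by $11/8$ otherwise.

Both maps fix the component orthogonal to $g$. They are positively homogeneous and $3/2$-Lipschitz, and $10\le\beta\le36$.

We use one-tape Turing machines with alphabet $\{0,1\}$, started on the all-zero tape. States are integers. The initial state is $0$, acceptance is $1$ and rejection is $-1$. After accepting or rejecting, the machine keeps moving right in the same state.

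**Lemma 2.2.** Given a machine, one can construct in polynomial time gates with maps $G_1,\dots,G_\ell$ and a number $\Lambda\ge1$ with the following property. Put $G=G_\ell\circ\dots\circ G_1$. Starting from $e_0$, apply alternately $G$ and $w\mapsto-G(-w)$. After $k$ applications, the coordinate $w_1$ equals $(-\Lambda)^k$ times the state of the machine after $k$ steps.

**Proof.** Take $D$ even. Call a map *realizable* if some multiple of it, by a factor at least one, is a composition of gate maps. By homogeneity, compositions of realizable maps are realizable.

*Linear operations.* Each allowed $g$ belongs to an orthogonal basis of allowed directions. One gate for each basis vector realizes any rational stretch along $g$ with factor in $[5/6,6/5]$. Repetition realizes every positive rational stretch, at cost polynomial in $D$ and its bit length. Products of these stretches form a group. In any coordinate plane, this group contains
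$$\begin{pmatrix}2&-1\\-1&2\end{pmatrix}\begin{pmatrix}2&0\\0&3\end{pmatrix}\begin{pmatrix}3&1\\1&3\end{pmatrix}=\begin{pmatrix}9&-5\\0&16\end{pmatrix}.$$
Multiplying by positive diagonal matrices and taking inverses gives every rational shear $w_i\leftarrow w_i+\lambda w_j$, $i\ne j$. A quarter turn is a product of three shears, so $-I$ is also realizable.

*Nonlinear operations.* Let $R$ be the kink map on coordinate $j$. Its composition with $w\mapsto-R(-w)$ is a stretch by $11/6$, so $R^{-1}$ is realizable. Apply $R$, then a shear, then $R^{-1}$. This adds to $w_i$ any rational multiple of $\frac{11}{8}w_j-\frac1{24}(w_j)_+$, where $a_+=\max(a,0)$. Hence we can realize both
$$w_i\leftarrow w_i+\lambda w_j\quad\text{and}\quad w_i\leftarrow w_i+\lambda(w_j)_+\qquad(i\ne j). \tag{2}$$

*The machine.* Let $a_k$ be the symbol at position $k$ relative to the head. Encode a configuration by $z\in\mathbb R^4$, where $z_1$ is the state,
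$$z_2=\sum_{k\ge1}2a_{-k}3^{-k},\qquad z_3=\sum_{k\ge0}2a_k3^{-k-1},$$
and $z_4\in[0,1]$ is a history register. Initially $z=0$.

Number the cases $(z_1,a_{-1},a_0)$ by $j=0,\dots,J-1$. Each case determines a box in which $z_1$ is fixed and each of $z_2,z_3$ lies in $[0,1/3]$ or $[2/3,1]$. Changing the state and writing a symbol are translations. Popping and pushing a symbol $a$ are the maps $u\mapsto3u-2a$ and $u\mapsto(u+2a)/3$. In case $j$, also replace $z_4$ by $(2j+z_4)/(2J)$.

The resulting step map $F$ is diagonal, affine and invertible on each box. Distinct boxes are at distance at least $1/(2J)$, and the history register ensures the same for their images.

Suppose a scalar function equals an affine function $A_j$ on the $j$th of these separated boxes. On their union it equals
$$\sum_j\big[(A_j-Q\operatorname{dist}_j)_+-(-A_j-Q\operatorname{dist}_j)_+\big].$$
Here $\operatorname{dist}_j$ is the $\ell_1$ distance to box $j$, and $Q/(2J)$ bounds every $|A_j|$ on the union. Each distance is itself a sum of positive parts of affine functions. Thus $F$ and $F^{-1}$ have polynomial-size circuits made of affine functions and positive parts.

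Using (2), with constants supplied by $w_0=1$, we can evaluate such a circuit in initially zero coordinates. We can then add its output to another register, or subtract it, and undo the evaluation. This gives
$$(z,0)\mapsto(z,F(z))\mapsto(0,F(z))\mapsto(F(z),0),$$
where the second arrow uses $F^{-1}$ and the third uses shears. We obtain a realizable map $\Xi$ with $\Xi(1,z,0)=(1,F(z),0)$.

Choose gates with $G=-\Lambda\Xi$. Then $-G(-w)=\Lambda\Xi(-w)$, so $k$ alternating applications send $e_0$ to $(-\Lambda)^k\Xi^k(e_0)$. ∎

### C. Nonlinear Gradient Networks

Fix a machine that accepts or rejects within $3^n$ steps. Take its gates from Lemma 2.2 and the clock from Lemma 2.1. Call the clock spins *control spins*.

The $a$th base spin controls a new *pair* of spins $x_{a+},x_{a-}$, with the parameters of the $a$th gate. The last clock spin controls one more pair, the *race pair*, with parameters $(-2e_1,1,3)$. Write $p_a$ for the controller of pair $a$. Number all spins $1,\dots,m$, with the plus and minus race spins numbered $1$ and $2$.

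Define a rational affine map $S(x)=V_0+\sum_{i=1}^m x_iV_i$ by five blocks of coordinates:

1. $100$ times each linear form of the clock, with $z=1$.
2. $\beta_ap_a+\rho_ax_{a+}+x_{a-}$ for each pair $a$.
3. The vector $\frac12(1-x_{\rm first})e_0+\sum_ag_a(x_{a+}-x_{a-})\in\mathbb R^D$.
4. $x_i$ for each control spin $i$.
5. For each control spin $i$, multiples of $x_i$ whose squares sum to $\chi_ix_i^2$. The numbers $\chi_i$ are chosen below.

The field of spin $i$ is $h_i(x)=V_i^TS(x)$.

Let $i_k$ be the spin flipped at step $k$. There is no such spin at step $K+1$. At step $k$, the *target* $\sigma_j^k$ of a control spin is $x_j^{k-1}$, and both spins of a pair have the target of their controller. The pair controlled by $i_{k-1}$, if there is one, is *pending*. All other spins except $i_k$ are *resting*. A *reference point* is a vector $\bar x\in[-1,1]^m$ with $\bar x_j=\sigma_j^k$ for every spin that is not pending.

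**Lemma 2.3.** Positive rationals $\chi_i$ can be computed in polynomial time so that, at every reference point of step $k$,
$$h_{i_k}(\bar x)=0,\qquad \sigma_j^kh_j(\bar x)\ge1\quad(j\ne i_k). \tag{3}$$
For $k=K+1$, only the inequality is asserted, and the race spins are excluded.

**Proof.** At a reference point, block 3 is $e_0$, zero, or the contribution of the pending pair. It therefore adds at most $4$ in magnitude to the field of any paired spin under consideration. Block 2 contributes at least $7$ in the target direction for a gate pair, and $5$ for the resting race pair. This proves (3) for paired spins.

For a control spin, block 1 contributes $10^4h_i^k$. Blocks 2 to 4 contribute at most $36\cdot39+2$ in magnitude. Hence (C1) remains true for blocks 1 to 4 together.

So does (C2). When a spin is due to flip, its pair still has the spin's old sign, and block 3 involves only one control spin, which flips once. Let $\chi_i$ be the resulting field magnitude at the flips of $i$. Block 5 adds $\chi_ix_i$ to the field. This cancels the field when $i$ is due to flip and strengthens it at all other steps. ∎

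Let $\omega_0$ equal $-1$ in every coordinate of blocks 2 and 4, and zero elsewhere. Then
$$\gamma_i:=-V_i^T\omega_0\ge1\qquad(1\le i\le m).$$
Fix an integer $H$ exceeding $\sum_{i=0}^m\|V_i\|$, $\|\omega_0\|$, $m$, $K$ and a sufficiently large absolute constant. We can take $\log H$ polynomial in $n$ and the machine size. For a fixed machine, both $m$ and $\log H$ grow linearly in $n$.

The next definition describes nonlinear gradient ascent on $\frac12\|S(x)\|^2$, with the errors that routing will introduce.

**Definition 2.3.** A *run* consists of a Lipschitz function $\omega(t)$ and a measurable function $x(t)\in(-1,1)^m$ on $[\tau,\infty)$, with $\dot\omega=S(x)$ almost everywhere. Put $y_i=V_i^T\omega$, and define $\tilde y_i$ by $x_i=\tanh(\tilde y_i/2)$. We require:

- **(R1)** $\tau\ge H^4$, $\|\omega(\tau)\|\le2H\tau$, and $y_i(\tau)\le-\tau/2$ for all $i$.
- **(R2)** $|\tilde y_i-y_i|\le2$ for $i\ge3$.
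- **(R3)** For $i=1,2$, we always have $\tilde y_i\ge y_i-\tau$. Also, $\tilde y_i(t)\le y_i(t)+2$ whenever $\int_\tau^te^{y_i}\le1$.

In a run, $\dot y_i=h_i(x)$ and $|y_i(t)|\le2H^2t$. For $i\ge3$ and $\sigma=\pm1$,
$$|x_i-\sigma|\le15e^{-\sigma y_i}. \tag{4}$$
For a race spin, (4) holds with $\sigma=-1$ under the integral condition in (R3).

### D. The Simulation

**Lemma 2.4.** Every run has times $\tau=T_0<T_1<\dots<T_K$ with the following properties for $1\le k\le K$.

1. $T_k\ge e^{T_{k-1}/5}$, and $x_{i_k}$ keeps its old sign on $[T_{k-1},e^{T_{k-1}/5}]$.
2. At time $T_k$, we have $x_{i_k}^ky_{i_k}=H$ and $\sigma_j^ky_j\ge T_k/4$ for $j\ne i_k$.
3. On $[T_{k-1},T_k]$, each pending $y_j$ crosses zero once, and each resting $y_j$ has its target sign. For $j\ne i_k$, the integral of $|x_j-\operatorname{sign}y_j|$ over this interval is $O(1)$.
4. On this interval, $y_1(t),y_2(t)\le-t/4$.

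**Proof.** We use induction on $k$. Write $i=i_k$ and $\sigma_j=\sigma_j^k$. Suppose $i$ flips upward, the other case being symmetric, and put $\Delta=1+x_i$.

Recall that $i_k\ne i_{k-1}$. By (R1) or the preceding step, at time $T_{k-1}$ we have $y_i\le-T_{k-1}/4$. Every resting spin has $\sigma_jy_j\ge H$, and every pending spin has $\sigma_jy_j<0$.

Let $\bar x(t)$ be the reference point that agrees with $x(t)$ on the pending pair. By (4),
$$\dot y_j=h_j(\bar x)+V_j^TV_i\,\Delta+\epsilon_j,\qquad |\epsilon_j|\le\epsilon:=15H^2\max_{l\ \rm resting}e^{-\sigma_ly_l}. \tag{5}$$
We use (5) in two continuity arguments. Both preserve property 4, which keeps the integrals in (R3) strictly below one.

*First stage.* Let $T'$ be the first time after $T_{k-1}$ at which $y_i=-H$. Before $T'$, as long as the resting spins have $\sigma_jy_j\ge H-1$, the last two terms in (5) total at most $1/2$ in magnitude. By (3), $\sigma_j\dot y_j\ge1/2$ for all $j\ne i$. These inequalities therefore persist until $T'$, and $\int\epsilon\le30H^2e^{-H}\le1$.

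For spin $i$, equation (5) reads
$$\dot y_i=\|V_i\|^2\Delta+\epsilon_i,\qquad1\le\|V_i\|\le H. \tag{6}$$
Thus $y_i\ge y_i(T_{k-1})-1$. By (R2), $\Delta$ is bounded away from zero, so $T'$ is finite.

The function $u=y_i-\int_{T_{k-1}}^t\epsilon$ satisfies $\dot u\le41H^2e^u$. Integrating gives
$$41H^2(T'-T_{k-1})\ge e^{T_{k-1}/4}-e^{H+1}.$$
Since $T_{k-1}\ge H^4$, it follows that $T'\ge e^{T_{k-1}/5}$. For every $j\ne i$, we obtain
$$\sigma_jy_j(T')\ge\tfrac12(T'-T_{k-1})-2H^2T_{k-1}\ge T'/3.$$

*Second stage.* Let $T_k$ be the first subsequent time at which $y_i=H$. Before $T_k$, as long as $\sigma_jy_j\ge t/4$ for all $j\ne i$, we have $\epsilon\le1/2$ and $\int_{T'}^t\epsilon\le1$. Equation (6) gives $\int_{T'}^t\Delta\le2H+1$. Hence (5) gives
$$\sigma_jy_j(t)\ge T'/3+(t-T')/2-3H^3>t/4.$$
These inequalities persist until $T_k$. As before, (6) shows that $T_k$ is finite.

For the integral in property 3, apply (4). In the first stage $y_j$ is monotone with speed at least $1/2$, and in the second $|y_j|\ge t/4$. ∎

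**Theorem 2.1.** In every run, $x(t)$ converges to a sign vector $x^*$ with $x_i^*h_i(x^*)\ge1$ for all $i$. Moreover, $x_1^*=1$ if and only if the machine accepts.

**Proof.** Let $w(t)\in\mathbb R^D$ be block 3 of $\omega(t)$.

*Loading.* The first step flips $x_{\rm first}$. By (R1) and Lemma 2.4,
$$w(T_1)=Le_0+O(H\tau),\qquad L=\tfrac12\int_{T_0}^{T_1}(1-x_{\rm first})\,dt\ge e^{\tau/5}/3. \tag{7}$$

*Computing.* Let $2\le k\le K$. Neither block 3 nor the block 2 coordinate of the pending pair involves $x_{i_k}$. When integrating these coordinates within $[T_{k-1},T_k]$, we may therefore replace every $x_j$ by $\operatorname{sign}y_j$, with total error $O(H)$. If no pair is pending, $w$ changes by $O(H)$.

Suppose the pending pair has parameters $(g,\rho,\beta)$ and moves upward. Put $\nu=\|g\|^2$. At all times,
$$y_+-\rho y_-=(1+\rho)g^Tw.$$
Let $t_+$ and $t_-$ be the two crossing times, and let $\xi$ be the value of $g^Tw$ at the earlier one.

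If $t_+\le t_-$, then $\xi\ge0$ and $y_-(t_+)=-(1+\rho)\xi/\rho$. Between the crossings, $y_-$ moves at rate $\beta+\rho-1-2\nu$, up to the integrated error. Otherwise $\xi<0$ and $y_+(t_-)=(1+\rho)\xi$, and $y_+$ moves at rate $\rho(\beta-\rho+1)-2\nu$. Thus
$$t_--t_+=O(H)+\begin{cases}\dfrac{(1+\rho)\xi}{\rho(\beta+\rho-1-2\nu)},&\xi\ge0,\\[2ex]\dfrac{(1+\rho)\xi}{\rho(\beta-\rho+1)-2\nu},&\xi<0.\end{cases}$$

Over the step, $w$ changes by $2(t_--t_+)g+O(H)$, and $\xi=g^Tw(T_{k-1})+O(H)$. For $\rho=1$, this multiplies the component along $g$ by $(\beta+2\nu)/(\beta-2\nu)=\lambda$. For the kink gate, the two factors are $4/3$ and $11/8$. Hence the step applies the gate map $G_a$ with error $O(H)$. By reversing signs, a downward crossing applies $w\mapsto-G_a(-w)$.

The $3^n$ passes therefore perform the alternating iteration of Lemma 2.2. Including the error in (7), the total error is at most $(3/2)^K\,O(H\tau+KH)$. This is less than $L/2$, because $K\le H$ and $\tau\ge H^4$.

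Put $\delta=y_1-y_2=-4w_1$. Since $3^n$ is odd and $\Lambda\ge1$, we conclude that $|\delta(T_K)|\ge2L\ge5\tau$. Its sign is positive exactly when the machine accepts.

*Reading the answer.* After $T_K$, use (3) and (5) for step $K+1$, without the term containing $\Delta$. Whatever the race spins do, every other spin has $\sigma_j\dot y_j\ge1/2$ forever. Consequently $\epsilon\le1/4$ and $\int_{T_K}^\infty\epsilon\le1$, while
$$\dot y_1=3+5x_1-3x_2+\epsilon_1,\qquad\dot y_2=3+5x_2-3x_1+\epsilon_2.$$

By symmetry, assume $\delta(T_K)\ge5\tau$. Consider the maximal interval from $T_K$ on which
$$y_1\le2\tau,\qquad\delta\ge4\tau,\qquad\int_\tau^te^{y_2}\le1.$$
Here $y_2\le y_1-4\tau\le-2\tau$, so (4) gives $\dot y_1\ge1/2$. Hence $\int_{T_K}^te^{y_2}\le2e^{-2\tau}$. Also $\dot\delta\ge-8(1+x_2)-2\epsilon$, so $\delta$ decreases by at most $3$. The interval must therefore end with $y_1=2\tau$.

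At that time (R3) gives $1-x_1\le2e^{-\tau}$. From then on, the inequalities $\dot y_1\ge10$ and $\dot y_2\le-4$ persist, as does the integral condition for spin 2. Thus $(x_1,x_2)\to(1,-1)$, with limiting fields $11$ and $-5$. The other limiting fields are covered by (3). ∎

## III. The Complexity Analysis of Dynamic Routing

We now show that the original routing algorithm, started from zero logits, produces a run.

### A. The Dynamic Routing Algorithm

The input consists of votes $\hat u_{j|i}\in\mathbb Q^d$ for $M$ children and $N$ parents. Starting from $b_{ij}(0)=0$, iteration $r$ computes [1]
$$c_{ij}=\frac{e^{b_{ij}}}{\sum_ke^{b_{ik}}},\qquad s_j=\sum_ic_{ij}\hat u_{j|i},\qquad v_j=\frac{\|s_j\|}{1+\|s_j\|^2}\,s_j,$$
and sets $b_{ij}(r+1)=b_{ij}(r)+\hat u_{j|i}^Tv_j(r)$.

The objective found in [4], on row-stochastic matrices $C=(c_{ij})$, is
$$\Psi(C)=-\sum_j\big(\|s_j\|-\arctan\|s_j\|\big),\qquad\frac{\partial\Psi}{\partial c_{ij}}=-\hat u_{j|i}^Tv_j.$$

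**Definition 3.1.** A coupling matrix is *strictly polarized* if its entries are zero or one and, in every row, the selected parent has strictly the largest agreement $\hat u_{j|i}^Tv_j$.

Such a matrix is a strict local minimizer of $\Psi$, since every nonzero feasible direction has positive derivative.

### B. Dynamic Routing in Network Form

Take $N=2$. One *reference child* sends zero to parent 1 and a vote of length $9/10$ to parent 2. Every other child sends a vote $u_i$ to parent 1 and zero to parent 2.

The reference child evolves independently. Its logit difference in favor of parent 2 grows by at least $0.15$ per iteration. Therefore
$$\|v_2(r)\|\to81/181,\qquad\|v_2(r)\|\ge0.447\quad(r\ge50). \tag{8}$$

For the other children, write $b_i=b_{i1}-b_{i2}$ and $c_i=1/(1+e^{-b_i})$. Then
$$b_i(r+1)=b_i(r)+\kappa_ru_i^Ts(r),\qquad s=\sum_ic_iu_i,\qquad b_i(0)=0, \tag{9}$$
where $\kappa_r=\|s(r)\|/(1+\|s(r)\|^2)$. The following is the descent property of [4] in this setting.

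**Lemma 3.1.** For any positive step sizes in (9), $\|s(r)\|$ is nondecreasing.

**Proof.** By convexity,
$$\|s(r+1)\|^2-\|s(r)\|^2\ge2\sum_i\big(c_i(r+1)-c_i(r)\big)u_i^Ts(r).$$
The two factors of each summand have the same sign. ∎

We use one child for each spin $1,\dots,m$. We add an *anchor* with coupling $c_0$, a *timer* with coupling $c_*$, and $P$ identical *ballast children* with common coupling $c_\circ$. The ballast initially turns the timer off. While it is off, the timer moves the network to a starting point satisfying (R1).

Let $P$ be any integer exceeding a sufficiently large absolute multiple of $m+\log H$. Put
$$\Gamma=H^5,\qquad\varepsilon=H^{-13},\qquad A=2+\Gamma\omega_0^T\big(S(-\mathbf 1)+\Gamma\omega_0\big),$$
$$Z=c_0V_0+\sum_{i=1}^m(2c_i-c_0)V_i+\Gamma(c_0-c_*)\omega_0.$$
Define the votes as the coefficients of the couplings in
$$s=\tfrac19\big(8c_0-4c_\circ,\ \ c_*-2c_\circ,\ \ c_1-2c_\circ,\ \ \varepsilon Z,\ \ \varepsilon(c_*+Ac_0)\big), \tag{10}$$
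dividing the coefficient of $c_\circ$ equally among the ballast children.

The coefficients in the last two blocks of $9s$ have total norm at most $2/H$. Thus $\|s\|\le1$ for all couplings in $[0,1]$, and every vote has norm at most one.

**Lemma 3.2.** Let $0<\kappa_r\le1$ and $\sum_r\kappa_r=\infty$. Then $(c_0,c_*,c_\circ)\to(1,1,0)$. Give iteration $r$ the duration $2\varepsilon^2\kappa_r/81$. From some time on, $c_\circ\le10^{-6}$ and the functions $x_i=2c_i-1$ are the spins of a run, after a shift of the time axis.

**Proof.** Let $t$ be the stated time, and let $\vartheta=t/(2\varepsilon^2)$. Dots denote derivatives in $t$. Keep the couplings constant during each iteration and interpolate the logits linearly. Then $db_i/d\vartheta=81u_i^Ts$. A logit changes by at most one per iteration, so
$$c_i\le e^{1+b_i},\qquad1-c_i\le e^{1-b_i}.$$

*Step 1: the anchor and ballast.* Whenever $c_0\ge1/2\ge c_\circ$, equation (10) gives
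$$\frac{db_0}{d\vartheta}\ge15,\qquad P\frac{db_\circ}{d\vartheta}=-32c_0+24c_\circ-2c_*-2c_1\in[-36,-4].$$
By induction, these inequalities always hold. Hence
$$1-c_0\le e^{1-15\vartheta},\qquad c_\circ\le e^{1-4\vartheta/P},\qquad\int_0^\infty c_\circ\,d\vartheta\le P. \tag{11}$$

Define
$$\omega(t)=\int_0^tZ\,dt,\qquad y_i=V_i^T\omega,\qquad\zeta=\int_0^\vartheta(c_1-2c_\circ)\,d\vartheta.$$
Then $b_1=y_1+\zeta$, $b_i=y_i$ for $2\le i\le m$, and $\zeta\ge-2P$.

For $\vartheta\le P/100$, we have $b_\circ\ge-0.36$ and thus $c_\circ\ge0.4$. By induction, $c_*$ and $c_1$ stay at most $1/2$ on this interval. Both $b_*$ and $\zeta$ decrease there at rate at least $1/4$ in $\vartheta$. At its end, both are at most $-P/400$.

Afterwards $\dot\zeta\le\varepsilon^{-2}e^{1+y_1+\zeta}$, which gives
$$e^{-\zeta(t)}\ge e^{P/400}-3\varepsilon^{-2}\int_0^te^{y_1}.$$
By the choice of $P$,
$$\zeta(t)\le0\quad\text{whenever}\quad\int_0^te^{y_1}\le4. \tag{12}$$

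*Step 2: the timer.* The choice of $A$ gives the exact identity
$$\dot b_*=\frac{c_*-2c_\circ}{2\varepsilon^2}+c_0+\frac{1+\Gamma^2\|\omega_0\|^2}{2}\,c_*+\Gamma\sum_{i=1}^m\gamma_ic_i. \tag{13}$$
By (11), $b_*(t)\ge t/2-2P$. Thus $b_*$ has a first positive zero $T$, which occurs after $\vartheta=P/100$.

For $\vartheta\le1$, we have $|y_i|\le1$. For $\vartheta\ge1$ and $t\le T$, we have $c_0-c_*\ge0.4$, so
$$\dot y_i\le2H^2-0.4\,\Gamma\gamma_i\le-\Gamma\gamma_i/4.$$
Since $\Gamma\gamma_i\le H^7$, these bounds imply
$$\int_0^Te^{y_i}\,dt\le\frac{20}{\Gamma\gamma_i}\le1. \tag{14}$$
By (12), $c_i\le e^{1+y_i}$ on $[0,T]$ for all $1\le i\le m$. The last term of (13) therefore has integral at most $60m$.

While $b_*\le-P/800$, the other terms of (13) total at most $1+\varepsilon^{-2}e^{1-P/800}\le2$. The timer must rise from at most $-P/400$ to $-P/800$. Hence $2T+60m\ge P/800$, and $T\ge P/2000$.

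Set $\tau=\Gamma\int_0^T(c_0-c_*)\,dt$. Then
$$\tau\ge\Gamma T/4\ge H^4P,\qquad\|\omega(T)-\tau\omega_0\|\le2HT\le8\tau/H^4.$$
Thus $\omega(T)$ satisfies the starting conditions (R1).

*Step 3: the run.* After $T$, (11) gives $c_\circ\le10^{-6}$. When $b_*\ge0$, we have $c_*\ge1/(1+e)$. Hence (13) gives $db_*/d\vartheta\ge1/5$ from $T$ onward. In particular, $c_*\to1$, and
$$\int_T^\infty\big[(1-c_0)+(1-c_*)\big]\,dt=O(\varepsilon^2).$$
The vector $Z$ equals $S(x)$ when $c_0=c_*=1$. Therefore $\int_T^\infty\|Z-S(x)\|\,dt=O(H^6\varepsilon^2)\le1/H$.

Put $\hat\omega(t)=\omega(T)+\int_T^tS(x)$ and $\hat y_i=V_i^T\hat\omega$. Then $|\hat y_i-y_i|\le1$. Allowing one more unit for interpolation, $\hat\omega$ satisfies (R2), and (R3) for spin 2.

For spin 1, the lower bound in (R3) follows from $\zeta\ge-2P$ and $\tau\ge2P+2$. If $\int_T^te^{\hat y_1}\le1$, then (14) gives $\int_0^te^{y_1}\le1+e<4$, so (12) gives the upper bound. Shifting $T$ to $\tau$ makes $(\hat\omega,x)$ a run. ∎

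### C. The Complexity of Dynamic Routing

Recall that EXP is the class of languages decidable in deterministic time $2^{\operatorname{poly}(k)}$ on words of length $k$.

**Theorem 3.1.** For every language in EXP, a polynomial-time algorithm maps each word to rational votes of norm at most one, with $N=2$, such that:

1. Dynamic routing from zero logits converges to a strictly polarized matrix $C^*$.
2. If the word belongs to the language, then $c_{11}^*=1$ and $\lim_r(\|v_1(r)\|-\|v_2(r)\|)>10^{-3}$.
3. Otherwise, $c_{11}^*=0$ and this limit is less than $-10^{-3}$.

**Proof.** Construct a machine that writes the word on its tape and then decides membership. It finishes within $3^n$ steps, where $n$ is polynomial in the word length. Its network and the votes (10) can be computed in polynomial time.

The induction in Step 1 of Lemma 3.2 uses only positive step sizes, and shows that $2/9\le\|s\|\le1$. Hence the routing step sizes lie in $[1/5,1/2]$, and Lemma 3.2 applies. By Theorem 2.1, all couplings converge to zero or one. The limit $c_1^*$ of $c_1$ is one exactly when the machine accepts. Moreover,
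$$9s\to\big(8,\ 1,\ c_1^*,\ \varepsilon S(x^*),\ \varepsilon(1+A)\big).$$

The limiting values of $81u_i^Ts$ are as follows.

| Child | Limiting value |
|---|---|
| Anchor | $64+O(H^{-2})$ |
| Timer | $1+O(H^{-2})$ |
| Ballast | $-(34+2c_1^*)/P$ |
| Spin $1$ | $c_1^*+2\varepsilon^2h_1(x^*)$ |
| Spin $i\ge2$ | $2\varepsilon^2h_i(x^*)$ |

Each is strictly positive when the coupling tends to one and strictly negative when it tends to zero. The reference child also strictly prefers its selected parent. Thus $C^*$ is strictly polarized.

Finally, $81\|s\|^2\to65+c_1^*+O(H^{-2})$. So $\lim\|v_1\|$ exceeds $0.4489$ on acceptance and is below $0.4453$ on rejection. By (8), $\lim\|v_2\|=0.4475\ldots$, which proves both margins. ∎

**Corollary 3.1.** There is $c>0$ such that no deterministic algorithm predicts the limiting class in time $O(2^{L^c})$ on inputs of bit length $L$. This remains true when convergence to a strictly polarized matrix and a margin of $10^{-3}$ are promised.

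**Proof.** By the time hierarchy theorem [17], some language in EXP cannot be decided in time $O(2^k)$. Its reduction in Theorem 3.1 has output length $O(k^a)$ for some $a$. Take $c=1/(2a)$. ∎

Define $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$.

**Theorem 3.2.** There is $c>0$ with the following property. For every sufficiently large $M$, there is an input with $M$ children, two parents and dimension $O(M^2)$, whose votes have norm at most one and $O(M)$-bit rational entries. Routing converges to a strictly polarized matrix with $\lim_r(\|v_1(r)\|-\|v_2(r)\|)>10^{-3}$, but
$$\|v_1(r)\|-\|v_2(r)\|<-10^{-3}\qquad\text{for all }\ 50\le r\le\operatorname{tow}\big(3^{\lfloor cM\rfloor}\big).$$

**Proof.** Fix a machine that accepts in one step, and take $n=\lfloor cM\rfloor$. Then $m+\log H=O(n)$. For small enough $c$, the choice $P=M-m-3$ is allowed and gives exactly $M$ children. There are $O(n)$ weighted squares, each split into $O(n)$ squares with $O(n)$-bit coefficients. This gives the size bounds. The statement about the limit follows as in Theorem 3.1.

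Lemma 2.4 gives $T_k/20\ge2^{T_{k-1}/20}$. Hence $T_K-\tau\ge T_K/2\ge10\operatorname{tow}(3^n)$. Each iteration lasts less than one time unit. The iteration $r^*$ in progress at time $T_K$ of the run therefore satisfies $r^*\ge\operatorname{tow}(3^n)$.

At that iteration, $c_1\le e^{2-T_K/4}$ by Lemma 2.4 and (R3), and $c_\circ\le10^{-6}$. Thus $81\|s(r^*)\|^2\le65.01$. Lemma 3.1 gives $\|v_1(r)\|<0.4453$ for all $r\le r^*$. Now apply (8). ∎

The construction also applies to learning in games. Under multiplicative weights with rate $\eta$, a player chooses each action with probability proportional to the exponential of $\eta$ times its cumulative expected payoff.

**Corollary 3.2.** Fix $\eta\in(0,1]$. Consider games with two actions per player and a common payoff in $[-1,1]$, given as a sum of pairwise rational terms. Predicting a specified player's limiting action under multiplicative weights from uniform strategies is EXP-hard, even when convergence to a strict pure Nash equilibrium is promised. With $2M$ players, an action whose probability tends to one can still have probability below $1/2$ after $\operatorname{tow}(2^{\Omega(M)})$ rounds.

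**Proof.** Let $U$ have the votes in (10) as its columns. Take two groups of players, with action vectors $\alpha,\alpha'$ having entries in $\{0,1\}$. Give everyone the payoff $\alpha^TU^TU\alpha'$, which lies in $[-1,1]$.

By symmetry, the two groups always have equal logits, and these obey (9) with $\kappa_r=\eta$. Lemma 3.2 and Theorem 2.1 give convergence and identify the limiting action of player 1. The signs in the proof of Theorem 3.1 make the equilibrium strict. The estimate of $r^*$ in Theorem 3.2 is unchanged. ∎

## IV. Scope of the Results

The theorems are worst-case statements about the exact iteration. They do not predict the behavior of trained networks or floating-point implementations, and the time scales rule out an experimental demonstration.

Although the construction uses exact ties, each hard input has an open neighborhood with the same limiting assignment. Near a strictly polarized matrix, all agreement gaps stay positive for nearby votes. A state with sufficiently large logit gaps therefore converges to that matrix, and any finite number of iterations depends continuously on the votes. The inequalities of Theorem 3.2 persist for the same reason. These neighborhoods may be extremely small.

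Theorem 3.2 measures the time until the answer settles. The time needed to find an approximate stationary point, studied in [11], is a different quantity. Our trajectories spend very long periods near stationary points that they later leave, so a tiny change between iterates does not certify the final class.

## V. Conclusion

Dynamic routing decreases a concave objective, yet its limit can encode an arbitrary exponential-time computation, and its class can take a tower of exponential height to settle. Even on inputs where it polarizes to a strict local minimizer, neither an elementary iteration budget nor a polynomial-time replacement can reproduce its limiting class in general. Any efficient general routing rule must therefore sometimes return a different answer.

We have not proved a matching upper bound. It also remains to determine the complexity for fixed pose dimension and for randomly perturbed votes.
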